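# Support Points Are Rate-Optimal Knots for Low-Rank Gaussian Process Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive process replaces a Gaussian process observed at $n$ locations by its projection on $k$ knots. For covariances whose eigenvalues decay as $r^{-\gamma}$ with $\gamma>2$, Song, Dai and Genton state that $k\gg n^{2/\gamma}$ support points preserve the convergence rate of full kriging. We determine the exact requirement for covariances of Sobolev type. On Lipschitz domains of dimension $d\le3$ and for every $\gamma>1$, the excess risk of support points has order $k^{1-\gamma}\min(1,nk^{-\gamma})$, and no $k$ basis functions achieve a smaller order. Thus $k\gtrsim n^{1/\gamma}$ is necessary and sufficient. The key step is that support points, and even approximate local minimizers of the energy distance, have fill distance $O(k^{-1/d})$ up to the boundary. In every dimension, we also find the sharp exponent in the energy-distance criterion for knots. The earlier criterion can be relaxed when $d\ge2$ and $\gamma<2d+1$, and it is insufficient when $\gamma>2d+1$.

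## 1 Introduction

Gaussian process (GP) regression is a standard tool for spatial prediction. Consider data
$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where the locations $x_i\in\mathcal X\subset\mathbb R^d$ have distribution $F$, $f\sim\mathrm{GP}(0,c)$, and $\epsilon_i\sim\mathcal N(0,\tau^2)$ with $\tau^2>0$ fixed. All these variables are independent. Let $\mathcal H_c$ be the reproducing kernel Hilbert space of $c$, with squared norm $J_c$. The kriging prediction $\hat f_c$ is the conditional mean of $f$, and it minimizes
$$\frac1n\sum_{i=1}^n\{y_i-\eta(x_i)\}^2+\frac{\tau^2}{n}J_c(\eta)\tag{1}$$
over $\mathcal H_c$. Computing it directly takes $O(n^3)$ operations.

The predictive process (Banerjee et al., 2008) lowers this cost to $O(nk^2)$. Given knots $D=\{\xi_1,\dots,\xi_k\}\subset\mathcal X$, its prediction $\tilde f_c$ minimizes (1) over $\mathrm{span}\{c(\cdot,\xi_j)\}$. The question is where to put the knots and how many to use.

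Suppose that the eigenvalues of $c$ decay as $r^{-\gamma}$. A rank of order $n^{1/\gamma}$ is known to preserve optimal rates for random sketches (Yang et al., 2017) and spectral inducing variables (Nieman et al., 2022). Knots sampled by leverage scores do so with an extra logarithm (Rudi et al., 2015), and Burt et al. (2020) treat determinantal sampling.

Song, Dai and Genton (2025), hereafter SDG, proposed the support points (SPs) of Mak and Joseph (2018) as knots. SPs require no knowledge of $c$. Their empirical distribution $F_k^*$ minimizes the energy distance
$$E(G,F_k^*)=-\iint|x-y|\,d(F_k^*-G)(x)\,d(F_k^*-G)(y),$$
where $G$ is $F$ or the empirical distribution $F_n$ of the locations. Theorem 1 of SDG states that $\tilde f_c$ has the full-data rate $n^{-(1-1/\gamma)}$ if $\gamma>2$ and $E(F,F_k^*)=o(n^{-2/\gamma})$. They deduce that $k\gg n^{2/\gamma}$ SPs suffice.

Bianco and Klein (2026) build on this guarantee and point to the restriction $\gamma>2$ and the size of $k$ as limitations. Colasanto et al. (2026) showed that the minimal energy distance has order $k^{-1-1/d}$. Inserted into the criterion of SDG, this would give $k\gg n^{2d/\{(d+1)\gamma\}}$, which is still polynomially larger than $n^{1/\gamma}$ for $d\ge2$.

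The obstacle is that a small energy distance permits large holes. Bounds on holes derived from the value of a discrepancy (Brauchart et al., 2015) lose a power of $k$ here. Optimal covering is known for hypersingular Riesz energies (Hardin et al., 2012), but those arguments rely on short-range repulsion.

In this paper, we prove optimal covering for SPs in the dimensions of spatial statistics, $d\le3$, and derive the exact order of their excess risk. For all $d$, we replace the criterion of SDG by one with the sharp exponent.

Section 2 states the results, Section 3 specializes them to Matérn covariances, and Section 4 discusses what remains open. All proofs are in the Supplementary Materials that follow.

## 2 Exact Rates of Low-Rank Predictions with Support Points

### 2.1 Known covariance function

Knots may depend on the locations but not on the responses. Let $V(\eta)=\int\eta^2dF$, and let $\mathcal R(\eta)$ be the expectation of $V(\eta-f)$ given the locations and the knots. We use two conditions.

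**[A1]** $\mathcal X$ is the closure of a bounded connected Lipschitz domain, and $F$ has a density on $\mathcal X$ bounded away from $0$ and $\infty$.

**[A2]** For some $\gamma>1$ and $s=\gamma d/2$, there are continuous embeddings $H_0^s\subset\mathcal H_c\subset H^s(\mathcal X)$. Here $H^s_0$ consists of the functions in $H^s(\mathbb R^d)$ that vanish outside $\mathcal X$.

Condition [A2] implies that the $r$-th eigenvalue has order $r^{-\gamma}$. It takes the place of the conditions that SDG impose on eigenvalues and eigenfunctions, and it does not require stationarity. It holds for every Matérn covariance, with $\gamma=1+2\nu/d$.

We write $\lesssim$ and $\asymp$ for bounds whose constants do not depend on $n$, $k$ or $D$, and we take $n$ large. Put $\ell_n=(A_0\log n/n)^{1/d}$, and let $\Omega_n$ be the event that
$$F_n\{B(x,r)\}\asymp r^d\qquad\text{for all }x\in\mathcal X,\ \ell_n\le r\le\operatorname{diam}\mathcal X.$$
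For large $A_0$, Chernoff's inequality and a union bound over nets at dyadic radii give $\mathbb P(\Omega_n)\ge1-1/n$.

Exact minimization of the energy distance is rarely possible, so we use a wider definition. Fix a compact candidate set $\mathcal A$ with $\operatorname{supp}G\subset\mathcal A\subset\mathcal X$. We call $k$ points of $\mathcal A$, with repetitions allowed, **SPs of $G$** if replacing any one of them by a point of $\mathcal A$ lowers $E(G,F_k^*)$ by at most $k^{-2-1/d}$.

Global minimizers over $\mathcal A$ qualify. A point-exchange algorithm reaches such a set after $O(k^{2+1/d})$ exchanges from any start. Taking $G=F_n$ and $\mathcal A=\{x_i\}$ gives knots selected from the data.

**Theorem 1 (Exact rate of $\tilde f_c$).** *Assume [A1]–[A2] and $d\le3$. There is $a_0>0$ such that, on $\Omega_n$, all SPs of $F$ or $F_n$ with $1\le k\le a_0n/\log n$ satisfy*
$$\mathcal R(\hat f_c)\asymp n^{-(1-1/\gamma)},\qquad \mathcal R(\tilde f_c)-\mathcal R(\hat f_c)\asymp k^{1-\gamma}\min(1,nk^{-\gamma}).\tag{2}$$
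*The first relation holds in every dimension. So does the lower bound in the second, for any prediction with values in a $k$-dimensional space chosen without the responses.*

In this range of $k$, SPs therefore attain the full-data rate if and only if $k\gtrsim n^{1/\gamma}$. Moreover, $\mathcal R(\tilde f_c)/\mathcal R(\hat f_c)\to1$ if and only if $k/n^{1/\gamma}\to\infty$. With $k=Kn^{1/\gamma}$ and $K\ge1$, the relative loss has order $K^{1-2\gamma}$.

Theorem 1 rests on the following bound for the fill distance $h=\max_{x\in\mathcal X}\operatorname{dist}(x,D)$. By a volume argument, its order is the best possible.

**Theorem 2 (Fill distance of SPs).** *Let $\mathcal X$ be as in [A1] with $d\le3$. Let $G$ be a probability measure on $\mathcal X$ such that*
$$b^{-1}r^d\le G\{B(x,r)\}\le br^d\qquad\text{for }x\in\mathcal X,\ k^{-1/d}\le r\le\operatorname{diam}\mathcal X.$$
*Then any $k$ SPs of $G$ satisfy $h\le Ck^{-1/d}$, where $C$ depends only on $\mathcal X$ and $b$.*

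The proof uses the fact that $-|x|/(8\pi)$ is the fundamental solution of the bilaplacian in $\mathbb R^3$. Stability under exchanges becomes a differential inequality, which we control near the boundary with a weighted identity of Mayboroda and Maz'ya (2009).

We next ask what the value of the energy distance alone guarantees. Define
$$\kappa=\min\Big\{\frac{d(\gamma-1)}{d+1},\frac{d\gamma}{2d+1}\Big\},\qquad a_*=\frac{\gamma-1}{\gamma\kappa},\qquad b_*=\frac{d\,a_*}{d+1}=\frac1\gamma\max\Big\{1,\frac{(2d+1)(\gamma-1)}{(d+1)\gamma}\Big\}.$$

**Theorem 3 (Sharp energy criterion).** *Assume [A1]–[A2], let $d\ge1$, and let $G\in\{F,F_n\}$.*

*(a) On $\Omega_n$, all knot sets satisfy*
$$\mathcal R(\tilde f_c)-\mathcal R(\hat f_c)\lesssim E(G,F_k^*)^\kappa+(\log n/n)^{\gamma-1}.$$
*Hence $E(G,F_k^*)=O_p(n^{-a_*})$ implies $V(\tilde f_c-f)=O_p\{n^{-(1-1/\gamma)}\}$. SPs of $G$ meet this condition when $k\gtrsim n^{b_*}$.*

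*(b) Let $F$ be uniform on $[0,1]^d$ and $c(x,y)=\sum_{j\in\mathbb Z^d}(1+4\pi^2|j|^2)^{-s}e^{2\pi i j\cdot(x-y)}$. For each $0<a<a_*$, there are knots with $E(F,F_k^*)=o_p(n^{-a})$ and $n^{1-1/\gamma}\mathcal R(\tilde f_c)\to\infty$ in probability. If $\gamma>2+1/d$, they can be taken from the data locations, with $n^{1-1/\gamma}V(\tilde f_c-f)\to\infty$ in probability.*

We always have $b_*<2/\gamma$, and $b_*$ equals the optimal value $1/\gamma$ when $\gamma\le2+1/d$. For $d\ge2$ and $\gamma<2d+1$ we have $a_*<2/\gamma$, so (a) relaxes the criterion of SDG.

For $\gamma>2d+1$ we have $a_*>2/\gamma$. The covariance in (b) has smooth, uniformly bounded eigenfunctions and satisfies conditions [R1]–[R3] of SDG. Their Theorem 1, as stated, therefore fails in that range. Our Theorem 1 shows that their recommendation of SPs is nevertheless right for $d\le3$.

### 2.2 Estimated covariance function

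As in SDG, we treat an estimated covariance $\hat c$ as fixed. We use it in (1) together with a working nugget $\hat\tau^2$.

**Theorem 4 (Rate of $\tilde f_{\hat c}$).** *Assume [A1]–[A2], $d\le3$, and $\mathcal H_{\hat c}=H^{\hat\gamma d/2}(\mathcal X)$ with equivalent norms, where $\hat\gamma>1$. Let $\hat\tau^2\asymp nm^{-\hat\gamma}$ for an integer $m$ with $1\le m\le k\le a_0n/\log n$. On $\Omega_n$, all SPs of $F$ or $F_n$ satisfy*
$$\mathcal R(\hat f_{\hat c})+\mathcal R(\tilde f_{\hat c})\lesssim m^{-\hat\gamma}\sum_{r=1}^mr^{\hat\gamma-\gamma}+\frac mn .$$

A constant nugget gives the rate $n^{-\{\min(\gamma,\hat\gamma)-1\}/\hat\gamma}$ of SDG with $k\asymp n^{1/\hat\gamma}$ knots, instead of $k\gg n^{2/\hat\gamma}$. If $\hat\gamma>\gamma-1$, their adjusted nugget $\hat\tau^2\asymp n^{1-\hat\gamma/\gamma}$ gives the rate $n^{-(1-1/\gamma)}$ with $k\asymp n^{1/\gamma}$.

## 3 Matérn Examples

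For a planar Matérn covariance, $\gamma=1+\nu$. The table lists the exponent of $n$ in the number of SPs that each result asks for.

| $\nu$ | SDG | SDG with the sharp energy rate | Theorem 3 | Theorem 1 (optimal) |
|---|---|---|---|---|
| 1/2 | not covered | not covered | 2/3 | 2/3 |
| 1 | not covered | not covered | 1/2 | 1/2 |
| 3/2 | 4/5 | 8/15 | 2/5 | 2/5 |
| 3 | 1/2 | 1/3 | 5/16 | 1/4 |

Given the knots, the cost of a rate-optimal prediction falls from $n^{1+4/\gamma}$ to $n^{1+2/\gamma}$. For $\nu=3/2$, this is a reduction from $n^{2.6}$ to $n^{1.8}$.

## 4 Discussion

For $d\le3$, one set of SPs has excess risk of optimal order for all covariances satisfying [A2] at once. For smooth processes, this does not follow from the value of the energy distance. It follows from stability under exchanges, which can be checked on the output of any algorithm when the candidate set is finite.

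Two questions remain open. First, when $d\ge4$ and $\gamma>2+1/d$, we only locate the required number of SPs between $n^{1/\gamma}$ and $n^{b_*}$. Second, our knots lie in $\mathcal X$, as do those in the theorem of SDG. Minimizers over all of $\mathbb R^d$ can leave even a convex support (Li, 2026), and Theorem 2 does not cover those that do.

## Supplementary Materials

### S1 Two bounds on the energy distance

We use the Fourier formula (Székely and Rizzo, 2013)
$$E(G,F_k^*)=C_d\int|\widehat{F_k^*}(\omega)-\widehat G(\omega)|^2|\omega|^{-d-1}d\omega.\tag{3}$$
Let $U(x)=-k\int|x-y|\,d(F_k^*-G)(y)$. Moving a knot $\xi$ to $y$ changes the energy distance by $2k^{-2}\{U(y)-U(\xi)+|y-\xi|\}$. SPs therefore satisfy
$$U(y)\ge U(\xi)-|y-\xi|-k^{-1/d}\qquad(\xi\in D,\ y\in D\cup\operatorname{supp}G).\tag{4}$$

**Lemma S1.** *In every dimension, SPs of any probability measure $G$ on $\mathcal X$ satisfy $E(G,F_k^*)\lesssim k^{-1-1/d}$.*

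*Proof.* Put $t=k^{-1/d}$ and $g(y)=\max_{\xi\in D}\{U(\xi)-|y-\xi|\}$. Then $g$ is 1-Lipschitz, $U\le g$ on $D$, and $U\ge g-t$ on $\operatorname{supp}G$. Hence
$$kE=\int U\,d(F_k^*-G)\le t+\int g\,d(F_k^*-G).$$
Subtract a constant from $g$ so that it vanishes at a point of $\mathcal X$. Multiply by a fixed cutoff equal to one on $\mathcal X$, and mollify at scale $t$. The last integral changes by $O(t)$, and the resulting function $g_t$ satisfies $\int|\omega|^{d+1}|\hat g_t|^2\lesssim t^{1-d}=kt$. By (3) and Cauchy–Schwarz, $kE\lesssim t+(t\,kE)^{1/2}$. Thus $kE\lesssim t$. ∎

**Lemma S2.** *If $G\{B(x,r)\}\gtrsim r^d$ for $x\in\mathcal X$ and $\ell\le r\le\operatorname{diam}\mathcal X$, then all knot sets satisfy*
$$\int_{\{z\in\mathcal X:\ \operatorname{dist}(z,D)\ge4\ell\}}\operatorname{dist}(z,D)^{d+1}dz\lesssim E(G,F_k^*).$$

*Proof.* Fix a smooth radial $\phi$ with $1_{B(0,1/2)}\le\phi\le1_{B(0,1)}$. By (3) and Plancherel's theorem, $E$ is a constant multiple of
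$$\int_0^\infty\!\!\int_{\mathbb R^d}\Big\{\int\phi\Big(\frac{x-z}t\Big)d(F_k^*-G)(x)\Big\}^2dz\,\frac{dt}{t^d}.$$
For $z$ in the stated set and $\operatorname{dist}(z,D)/2\le t\le\operatorname{dist}(z,D)$, the bump vanishes at every knot. The square is then $\gtrsim t^{2d}$, and integration gives the claim. ∎

### S2 Proof of Theorem 2

Let $x_0\in\mathcal X$ be at distance $h$ from $D$, and put $\rho=kh^d$. We must bound $\rho$, so assume $\rho\ge12^d$. Lemmas S1 and S2 give $h^{2d+1}\lesssim k^{-1-1/d}$, that is, $\rho^{1+1/d}\lesssim h^{-d}$. We may therefore also assume that $h$ is below any fixed positive constant.

**The case $d=1$.** Let $J$ be the component of $\mathcal X\setminus D$ containing $x_0$, of length $l\ge h$. Choose $y\in\operatorname{supp}G$ in its middle third. Off the knots $U''=2kG$, and $U$ is locally constant outside $\mathcal X$. By convexity, $U$ is nondecreasing from $y$ towards some endpoint $\xi$ of $J$ that is a knot. The first stretch of length $l/6$ has $G$-mass $\gtrsim l$, so $U(\xi)-U(y)\gtrsim kl^2$. By (4), $U(\xi)-U(y)\le2l$. Hence $kl\lesssim1$.

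**Setting for $d=2,3$.** Rescale space by $1/h$, and write $S=\mathcal X/h$ and $\Lambda=\operatorname{diam}S$. Every point of $S$ is now within distance 1 of a knot, and $\Lambda$ is as large as we wish. If $d=2$, regard $S$ as a subset of the plane $\{x_3=0\}$ in $\mathbb R^3$, with $\partial S$ its boundary in that plane. "Symmetric" means even in $x_3$ when $d=2$, and is no restriction when $d=3$.

Let $\mu_1$ be the counting measure of the knots, $\mu_2$ the image of $kG$, and $\mu=\mu_1-\mu_2$. The function $u(x)=-\int|x-y|\,d\mu(y)$ is symmetric and lies in $H^2_{\rm loc}(\mathbb R^3)$. It satisfies
$$\Delta^2u=8\pi\mu,\qquad u(y)\ge u(\xi)-|y-\xi|-1\quad(\xi\in D,\ y\in D\cup\operatorname{supp}\mu_2).\tag{5}$$
Recall that $H^2_{\rm loc}(\mathbb R^3)$ is an algebra of continuous functions.

The origin is always placed at a knot, and constants do not depend on which one. With $B_r=B(0,r)\subset\mathbb R^3$, put
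$$|v|_r^2=r^{-5}\int_{B_r}v^2,\qquad\|v\|_r^2=\sum_{j=0}^2r^{2j-5}\int_{B_r}|\nabla^jv|^2,\qquad w(x)=\frac1{1+|x|}.$$
Write $v(e^t\omega)=e^tW(t,\omega)$ with $\omega\in\mathbb S^2$, let primes denote $\partial_t$, and define
$$q_v(t)=\int_{\mathbb S^2}\big\{W''^2+W'^2+2|\nabla_\omega W'|^2+(\Delta_\omega W)^2-2|\nabla_\omega W|^2\big\}d\omega.$$
On spherical harmonics of degree $l$, the last two terms give the factor $l(l+1)\{l(l+1)-2\}$. Hence $q_v\ge0$.

The next lemma is the identity of Mayboroda and Maz'ya (2009), specialized to a logistic weight.

**Lemma S3.** *Let $\theta(t)=e^t/(1+e^t)$. If $v\in H^2(\mathbb R^3)$ has compact support and $v(0)=0$, then*
$$\int\Delta v\,\Delta(wv)\,dx\ge\int\theta\,q_v\,dt.$$

*Proof.* The only elements of $H^{-2}(\mathbb R^3)$ supported at $0$ are multiples of $\delta_0$. So $v$ is an $H^2$-limit of functions in $C_c^\infty(\mathbb R^3\setminus\{0\})$, and by Fatou's lemma it suffices to treat those. For them, the left side equals
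$$\iint\theta W\,(\partial_t^2-\partial_t+\Delta_\omega)(\partial_t^2+3\partial_t+2+\Delta_\omega)W\,d\omega\,dt.$$
After integration by parts, this is $\int\theta q_v\,dt$ plus
$$\iint\Big\{(3\theta'-2\theta'')W'^2+(\theta'-\theta'')|\nabla_\omega W|^2+\tfrac12(\theta''''-2\theta'''-\theta''+2\theta')W^2\Big\}d\omega\,dt.$$
Since $\theta'=\theta(1-\theta)$, the three coefficients equal $\theta'(1+4\theta)$, $2\theta\theta'$ and $12\theta^3(1-\theta)^2$. All are nonnegative. ∎

**Lemma S4 (Decay).** *There is $\alpha>0$ with the following property. Let $2\le R\le\Lambda$ and $K\ge0$, and let $v\in H^2(B_R)$ be symmetric with $v(0)=0$. Suppose that*

*(i) $v(\xi)^2\le K(1+|\xi|)^2$ at all knots $\xi\in B_R$;*

*(ii) $\int\Delta v\,\Delta(\chi wv)\le K$ for all $\chi\in H^2$ with compact support in $B_R$ and $0\le\chi\le1$.*

*Then $\|v\|_r\lesssim(r/R)^\alpha|v|_R+K^{1/2}$ for $1\le r\le R/2$.*

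*Proof.* Let $I(r)$ be the sum defining $\|v\|_r^2$, with the integrals taken over $A_r=B_{2r}\setminus B_r$. Let $\zeta$ be a standard cutoff equal to one on $B_r$ and supported in $B_{2r}$.

*Step 1: local energy bounds.* Taking $\chi=\zeta^j(1+|x|)/(1+2r)$ in (ii) gives $\int\Delta v\,\Delta(\zeta^jv)\le3rK$ for $j=2,4$. We claim that
$$\|v\|_r^2\lesssim K+I(r),\qquad\|v\|_r^2\lesssim K+|v|_{2r}^2.\tag{6}$$
For the first bound, $\int\Delta v\,\Delta(\zeta^2v)$ differs from $\int|\Delta(\zeta v)|^2\gtrsim r\|v\|_r^2$ by $O\{rI(r)\}$. For the second, put $a=\zeta^2$ and use
$$\Delta v\,\Delta(a^2v)\ge\tfrac12|\Delta(av)|^2-C(r^{-2}a|\nabla v|^2+r^{-4}v^2).$$
The gradient term is absorbed by means of $\int a|\nabla v|^2=-\int v\Delta(av)+\frac12\int v^2\Delta a$ and Young's inequality.

Next put $Y(r)=\int_{-\infty}^{\log r}\theta q_v\,dt$. The integrands $\Delta(\zeta v)\Delta(w\zeta v)$ and $\Delta v\,\Delta(\zeta^2wv)$ agree on $B_r$, and each contributes $O\{I(r)\}$ on $A_r$. Lemma S3 applied to $\zeta v$, together with (ii), gives
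$$Y(r)\le K+CI(r).\tag{7}$$

*Step 2: coercivity.* We show that, for a constant $r_0$,
$$I(r)\lesssim Y(2r)-Y(r)+K\qquad(r_0\le r\le R/8).\tag{8}$$
Write $e^2=Y(2r)-Y(r)$, and note that $\theta\ge1/2$ for $t\ge0$. Expand $W$ in spherical harmonics. The form $q_v$ controls the $H^2$ norm of the components of degree at least two, and the $t$-derivatives of the others. By Poincaré's inequality in $t$, there is $p(x)=p_0|x|+p_1\cdot x$ such that the sum $I(r)$, formed for $v-p$, is $\lesssim e^2$. By symmetry we may take $p_1\in\mathbb R^d$. Sobolev's inequality gives $|v-p|\lesssim re$ on $A_r$. By (i), $|p|\lesssim r(e+K^{1/2})$ at the knots in $A_r$.

Since $S$ is connected and satisfies a cone condition, $S\cap A_r$ contains a $d$-dimensional ball of radius $\asymp r$. As $d\ge2$, a nonzero $p$ of the above form cannot vanish on an open subset of $\mathbb R^d$. By scaling and compactness, $|p|\gtrsim r(|p_0|+|p_1|)$ at some point of the concentric ball of half the radius. There is a knot within distance 1 of this point, and $p$ has Lipschitz constant at most $|p_0|+|p_1|$. For $r\ge r_0$, the same lower bound therefore holds at a knot in $A_r$. Thus $|p_0|+|p_1|\lesssim e+K^{1/2}$, which proves (8).

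*Step 3: iteration.* We use Widman's hole-filling argument. By (7) and (8), $Y(r)\le\vartheta Y(2r)+K$ for a constant $\vartheta=4^{-\alpha}<1$. By (6) and (7), $Y(R/4)\lesssim K+|v|_R^2$. Iteration gives
$$Y(r)\lesssim(r/R)^{2\alpha}|v|_R^2+K\qquad(r_0\le r\le R/4).$$
Now (8) and the first bound in (6) prove the lemma for $r_0\le r\le R/8$. The case $r<r_0\le R/8$ follows from the case $r=r_0$. In the remaining cases $r\asymp R$, and the second bound in (6) applies. ∎

The next lemma controls $u$ away from $S$ by its size near $S$. It plays the role of the biharmonic maximum principle of Pipher and Verchota (1993), and it also covers planar $S$. Define
$$m=1+\max\|u-u(0)\|_{10},$$
where the maximum is over all choices of a knot as origin.

**Lemma S5 (Comparison).** *Let $v=u-u(0)$ and $2\le R\le2\Lambda$. There is a symmetric $v_0\in H^2_{\rm loc}$ that vanishes on $S\cap B_R$, satisfies (i) and (ii) with $K=0$, and obeys*
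$$|v-v_0|_R\lesssim m\log^2R.$$
*If $R=2\Lambda$, then $v_0=0$.*

*Proof.* Let $\mathcal V$ be the space of $\varphi\in H^2_{\rm loc}(\mathbb R^3)$ with $\nabla\varphi\in L^6$, $\nabla^2\varphi\in L^2$ and $\varphi=0$ on $S$. It is a Hilbert space under the norm $\|\Delta\varphi\|_{L^2}=\|\nabla^2\varphi\|_{L^2}$. The Sobolev and Morrey inequalities give
$$\|\nabla\varphi\|_{L^2(B_r)}\lesssim r\|\Delta\varphi\|_{L^2},\qquad\|\varphi\|_{L^2(B_r)}\lesssim r^2\|\Delta\varphi\|_{L^2}.\tag{9}$$
Since $\mu$ has total mass zero, $\nabla^jv=O(|x|^{-j})$ at infinity. Hence $\int\Delta v\,\Delta\varphi=8\pi\int\varphi\,d\mu=0$ for all $\varphi\in\mathcal V$.

*Step 1: construction.* Put $\delta(x)=1+\operatorname{dist}(x,S)$. Take a Whitney partition of unity $\{\chi_j\}$ of $\mathbb R^3$ with bounded overlap, supports of diameter $\asymp\delta$, and $|\nabla^i\chi_j|\lesssim\delta^{-i}$. Let $\bar v=\sum_j\chi_jv(z_j)$, where $z_j$ is a knot nearest to $\operatorname{supp}\chi_j$. By (5), $|v(\xi)-v(\xi')|\le1+|\xi-\xi'|$ for any two knots. Consequently
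$$|\bar v(x)-v(\xi)|\lesssim1+|x-\xi|\quad(\xi\in D),\qquad|\nabla\bar v|\lesssim1,\qquad|\nabla^2\bar v|\lesssim1/\delta.$$

Let $\chi_S$ be a cutoff with bounded derivatives, equal to one on $S$ and supported in $\{\delta\le2\}$. Let $\zeta$ be a standard cutoff for $B_R\subset B_{2R}$. Put $\tilde v=\zeta\{\bar v+\chi_S(v-\bar v)\}$, symmetrized if $d=2$. Then $\tilde v=v$ on $S\cap B_R$ and $|\tilde v|_R\lesssim m$. Moreover, on each unit lattice cube $Q$,
$$\|\Delta\tilde v\|_{L^2(Q)}\lesssim m/\max_Q\delta.\tag{10}$$

Define $v_1\in\mathcal V$ by $\int\Delta v_1\Delta\varphi=\int\Delta\tilde v\,\Delta\varphi$ for all $\varphi\in\mathcal V$, and put $v_0=v-\tilde v+v_1$. This function is symmetric, vanishes on $S\cap B_R$, and satisfies $\int\Delta v_0\Delta\varphi=0$ for all $\varphi\in\mathcal V$. Since $\chi wv_0\in\mathcal V$, conditions (i) and (ii) hold with $K=0$. If $R=2\Lambda$, then $v_0\in\mathcal V$, so $v_0=0$. It remains to bound $|v_1|_R$.

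*Step 2: duality.* Let $\psi$ be symmetric and supported in $B_R$, with $\|\psi\|_{L^2}=R^{-2}$. Let $\Phi$ minimize $\mathcal J(\varphi)=\int|\Delta\varphi|^2-2\int\psi\varphi$ over $\mathcal V$. Then $\Phi$ is symmetric, $\|\Delta\Phi\|_{L^2}\lesssim1$ by (9), and
$$\int\psi v_1=\int\Delta\Phi\,\Delta v_1=\int\Delta\Phi\,\Delta\tilde v.$$
Put $L_t=B_{3R}\cap\{\operatorname{dist}(\cdot,S)\le t\}$. We claim that
$$\sum_{Q\subset L_t}\|\Delta\Phi\|_{L^2(Q)}\lesssim t(R\log R)^{1/2}\qquad(t\ge2).\tag{11}$$
Given (11), use (10) and sum over dyadic $t\lesssim R$. This yields $|\int\psi v_1|\lesssim mR^{1/2}\log^{3/2}R$, so $|v_1|_R\lesssim m\log^{3/2}R$, as required.

If $t\gtrsim R$, then (11) follows from Cauchy–Schwarz. We may thus assume that $t/R$ is below a small constant.

*Step 3: proof of (11) for $d=3$.* We use a domain variation in the manner of Savaré (1998). Cover $\partial S\cap B_{4R}$ by boundedly many balls $B'$ of radius $\asymp R$ such that, in $4B'$, the set $S$ is the region below a Lipschitz graph in some direction $e_0$. Let $\zeta_0$ be a standard cutoff for $2B'\subset3B'$, and put $\Psi(x)=x-C_0t\zeta_0(x)e_0$.

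For a suitable constant $C_0$, the map $\Psi$ is a diffeomorphism that sends both $S$ and $L_t\cap2B'$ into $S$. Hence $\Phi\circ\Psi$ lies in $\mathcal V$ and vanishes on $L_t\cap2B'$. We have $|\Psi(x)-x|\lesssim t$, $|\nabla\Psi-\mathrm{Id}|\lesssim t/R$ and $|\nabla^2\Psi|\lesssim t/R^2$. The chain rule, a change of variables and (9) then give
$$\int_{L_t\cap2B'}|\Delta\Phi|^2\le\int|\Delta(\Phi\circ\Psi-\Phi)|^2=\mathcal J(\Phi\circ\Psi)-\mathcal J(\Phi)\lesssim t/R.$$
Since $\Delta\Phi=0$ almost everywhere on $S$, it follows that $\int_{L_t}|\Delta\Phi|^2\lesssim t/R$. Only $O(tR^2)$ cubes in $L_t$ are not contained in $S$, so Cauchy–Schwarz gives (11).

*Step 4: proof of (11) for $d=2$.* Put $\varrho(x)=\min\{R,1+\operatorname{dist}(x,\partial S)\}$. Since $\partial S$ is a finite union of Lipschitz curves, $\int_{L_t}\varrho^{-1}\lesssim tR\log R$. Also, $\varrho$ is comparable to a constant on each unit cube. By Cauchy–Schwarz, it suffices to prove
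$$\int_{L_t}\varrho\,|\Delta\Phi|^2\lesssim t.$$
The region $\varrho\le100t$ contributes $O(t)$.

Let $x\in L_t$ have $\varrho=\varrho(x)>100t$, and let $x'$ be its projection on the plane. The disc of radius $\varrho/2$ about $x'$ meets $S$ and misses $\partial S$, so it lies in $S$. On this disc $\Phi=0$, and $\partial_3\Phi=0$ by symmetry. Thus $\Phi$ solves $\Delta^2\Phi=\psi$ in each half of $B(x',\varrho/2)$, with zero Dirichlet data on the flat side. The standard $H^4$ estimate at a flat boundary (Agmon et al., 1959), Poincaré's inequality and the embedding $H^4\subset C^2$ give
$$|\Delta\Phi(x)|^2\lesssim\varrho^{-3}\int_{B(x',\varrho/2)}\big(|\nabla^2\Phi|^2+R^4\psi^2\big).$$
Every $y$ in this ball has $\varrho(y)\asymp\varrho(x)$. For fixed $y$, the points $x\in L_t$ whose ball contains $y$ therefore have volume $\lesssim t\varrho(y)^2$. Multiplying by $\varrho$ and applying Fubini's theorem gives the bound $O(t)$. ∎

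**Completion of the proof.** Put $\beta=\alpha/2$ and $v=u-u(0)$, and define
$$N=\max\ \sup_{1\le r\le2\Lambda}r^{-\beta}|v|_r<\infty,$$
where the maximum is again over all knots as origin. Fix a smooth $\phi$ with $1_{B_{1/2}}\le\phi\le1_{B_1}$. Below, $C$ does not depend on the parameter $L$, while $C_L$ may.

*The hole gives $\rho\lesssim N$.* Take as origin a knot nearest to the rescaled point $x_0$. The bump $\phi(\cdot-x_0)$ vanishes at all knots and is supported in $\overline{B_2}$. By (5),
$$\rho\lesssim\Big|\int\phi(x-x_0)\,d\mu\Big|=\frac1{8\pi}\Big|\int v\,\Delta^2\phi(x-x_0)\,dx\Big|\lesssim|v|_2\lesssim N.$$

*Comparison gives $N\lesssim m$.* Let $L\ge2$. If $Lr\le\Lambda$, apply Lemma S5 with $R=Lr$, and apply Lemma S4 to $v_0$. This gives
$$|v|_r\le CL^{-\alpha}|v|_{Lr}+C_Lm\log^2(Lr)\le(CL^{-\beta}N+C_Lm)\,r^\beta.$$
If $Lr>\Lambda$, Lemma S5 with $R=2\Lambda$ gives $|v|_r\le(2L)^{5/2}|v|_{2\Lambda}\le C_Lmr^\beta$. Choosing $L$ with $CL^{-\beta}\le1/2$ proves the claim.

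*Exchange stability bounds $m$.* Take a new $L$ with $20\le L\le\Lambda/2$. Testing (5) with $\phi\{x/(2L)\}$ gives
$$(\mu_1+\mu_2)(B_L)\le C|v|_{2L}+2\mu_2(B_{2L})\le C_L(N+\rho).$$
By (5), $|wv|\le1$ at the knots and $wv\ge-1$ on $\operatorname{supp}\mu_2$. For $\chi$ as in (ii) with $R=L$, it follows that
$$\int\Delta v\,\Delta(\chi wv)=8\pi\int\chi wv\,d\mu\le8\pi(\mu_1+\mu_2)(B_L).$$
Since $1\le\rho\lesssim N$, Lemma S4 applies to $v$ with $R=L$ and $K=C_LN$. Taking $r=10$ gives
$$m\le CL^{-\beta}N+C_LN^{1/2}.$$

Combining this with $N\lesssim m$ yields $N\le CL^{-\beta}N+C_LN^{1/2}$. Fix $L$ with $CL^{-\beta}\le1/2$, which is allowed because $\Lambda$ is large. Then $N\lesssim1$, and hence $\rho\lesssim1$. ∎

### S3 Proof of Theorem 1

We return to the original scale and work on $\Omega_n$. Only the final step uses $d\le3$.

**Sampling inequalities.** We use the following result of Arcangéli et al. (2007). Let $O$ be a bounded Lipschitz domain and $s>d/2$. Let a finite set $Y\subset\bar O$ have fill distance at most $t$, with $t$ sufficiently small. Then all $\eta\in H^s(O)$ satisfy
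$$\|\eta\|_{L^2}^2\lesssim t^{2s}[\eta]_{s,O}^2+t^d\sum_{y\in Y}\eta(y)^2,\qquad\|\eta\|_\infty\lesssim t^{s-d/2}[\eta]_{s,O}+\max_Y|\eta|,\tag{12}$$
where $[\cdot]_{s,O}$ is the Sobolev seminorm.

Put $V_n(\eta)=\int\eta^2dF_n$. Take a maximal $2\ell_n$-separated subset of $\mathcal X$, and choose one data location uniformly from the $\ell_n$-ball about each of its points. Averaging the first inequality in (12) over these choices gives
$$V(\eta)\le C_1\{V_n(\eta)+\varepsilon_nJ_c(\eta)\},\qquad\varepsilon_n=\ell_n^{2s}=o(1/n).\tag{13}$$

Next apply the second inequality in (12), after scaling, to an interior cone with vertex $x$ and radius $r$. This gives constants $\theta_0\in(0,1)$ and $r_1>0$ with the following property. If $r\le r_1$ and each point of $\mathcal X\cap B(x,r)$ is within $\theta_0r$ of $D$, then
$$\eta(x)^2\lesssim r^{2s-d}[\eta]_{s,\mathcal X\cap B(x,r)}^2\qquad\text{whenever }\eta|_D=0.\tag{14}$$
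For $r>r_1$, the same bound holds with the full $H^s(\mathcal X)$ norm by Sobolev embedding.

**The full prediction.** Let $T$ and $T_n$ be the operators on $\mathcal H_c$ with quadratic forms $V$ and $V_n$, and put $\lambda=\tau^2/n$. The eigenvalues of $T$ satisfy $\lambda_r\asymp r^{-\gamma}$. For the upper bound, apply (12) to functions vanishing on a net. For the lower bound, use the span of $r$ disjoint smooth bumps of radius $\asymp r^{-1/d}$ inside $\mathcal X$, on which $J_c\lesssim r^\gamma V$ by [A2].

By Gaussian conditioning, $\hat f_c$ has covariance operator $\Sigma=T_n(T_n+\lambda)^{-1}$ in $\mathcal H_c$, and
$$\mathcal R(\hat f_c)=\lambda\operatorname{tr}\{T(T_n+\lambda)^{-1}\}.$$
By (13), $T_n+\lambda\gtrsim T+\lambda$, so the trace is $\lesssim\sum_r\lambda_r/(\lambda_r+\lambda)\asymp n^{1/\gamma}$. On the span of $\lceil n^{1/\gamma}\rceil$ bumps we have $V_n+\lambda J_c\lesssim V$, so the trace is also $\gtrsim n^{1/\gamma}$. This proves the first relation in (2).

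**Lower bound for the excess risk.** Since $\hat f_c$ is the conditional mean, every prediction $g$ satisfies $\mathcal R(g)-\mathcal R(\hat f_c)=\mathbb EV(g-\hat f_c)$. Here and below, $\mathbb E$ conditions on the locations and knots. Suppose $g$ takes values in a fixed $k$-dimensional space. By the optimality of principal components, this expectation is at least the sum of the eigenvalues of $T^{1/2}\Sigma T^{1/2}$ beyond the $k$-th.

By (13),
$$\Sigma\ge\mathrm{Id}-\lambda(T/C_1+\lambda-\varepsilon_n)^{-1}.$$
Choose $a_0\le1/A_0$ so small that $\lambda_{2k}\ge2C_1\varepsilon_n$ for $k\le a_0n/\log n$. On the span of the first $2k$ eigenvectors of $T$, the quadratic form of $T^{1/2}\Sigma T^{1/2}$ is then $\gtrsim\lambda_{2k}\min(1,\lambda_{2k}/\lambda)$. Summing eigenvalues $k+1$ to $2k$ gives the lower bound in (2).

**Upper bound for the excess risk.** Let $P$ be the orthogonal projection of $\mathcal H_c$ onto the functions vanishing on $D$. Its kernel is $\mathrm{span}\{c(\cdot,\xi_j)\}$. Put $M=P(T+T_n)P$, $e=P\hat f_c$ and $\eta=\tilde f_c-(\mathrm{Id}-P)\hat f_c$, so that $\hat f_c-\tilde f_c=e-\eta$.

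Subtract the normal equations of (1) for $\hat f_c$ and $\tilde f_c$, and test with $\eta$. Since $e\perp\eta$ in $\mathcal H_c$,
$$V_n(\eta)+\lambda J_c(\eta)=\int e\eta\,dF_n.$$
By Cauchy–Schwarz, the left side is at most $V_n(e)$. By (13), for every response vector,
$$V(\hat f_c-\tilde f_c)\lesssim V(e)+V_n(e)=\langle M\hat f_c,\hat f_c\rangle_{\mathcal H_c}.\tag{15}$$
The right side has expectation $\operatorname{tr}(M\Sigma)$. We have $\Sigma\le\mathrm{Id}$, $\Sigma\le T_n/\lambda$ and $PT_nP\le M$. Therefore
$$\mathcal R(\tilde f_c)-\mathcal R(\hat f_c)\lesssim\operatorname{tr}(M)\min(1,n\|M\|).\tag{16}$$
The second factor is a stochastic counterpart of the order doubling of Schaback (1999). Moreover,
$$\operatorname{tr}M=\int\sigma_D^2\,d(F+F_n),\qquad\sigma_D^2(x)=\sup\{\eta(x)^2:J_c(\eta)\le1,\ \eta|_D=0\}.$$

Now let $d\le3$ and let $D$ be SPs. Since $k^{-1/d}\ge\ell_n$, Theorem 2 applies to both $F$ and $F_n$. So (14) holds at every $x$ with $r=Ck^{-1/d}\ge\ell_n$, and $\operatorname{tr}M\lesssim r^{2s-d}\asymp k^{1-\gamma}$. Integrating (14) against $F+F_n$ and using Fubini's theorem gives $\|M\|\lesssim r^{2s}\asymp k^{-\gamma}$. If $r>r_1$, then $k$ is bounded and both bounds are immediate. Inserting them in (16) completes the proof. ∎

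### S4 Proof of Theorem 3

**(a)** We bound $\operatorname{tr}M$ by the distribution of the holes rather than by the largest one, an idea from Krieg and Sonnleitner (2024). Put $r_*=8\ell_n/\theta_0$. Let $r(x)$ be the least $r\ge r_*$ such that each point of $\mathcal X$ in the open ball $B(x,r)$ is within $\theta_0r$ of $D$. Then $r(x)\lesssim1$, and (14) gives $\sigma_D^2(x)\lesssim r(x)^{2s-d}$.

If $r(x)>2r_*$, some point of $\mathcal X\cap B\{x,r(x)/2\}$ is farther than $\theta_0r(x)/2$ from $D$. The ball $B\{x,r(x)\}$ then contributes $\gtrsim r(x)^{2d+1}$ to the integral in Lemma S2, taken with $\ell=\ell_n$.

Vitali's covering lemma selects disjoint balls $B(z_j,r_j)$ among these, such that every such $x$ lies in some $B(z_j,3r_j)$ with $r(x)\le2r_j$. Hence
$$\sum_jr_j^d\lesssim1,\qquad\sum_jr_j^{2d+1}\lesssim E,\qquad\operatorname{tr}M\lesssim\ell_n^{2s-d}+\sum_jr_j^{\gamma d}.$$
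If $\gamma d\le2d+1$, Hölder's inequality bounds the last sum by $CE^{d(\gamma-1)/(d+1)}$. Otherwise the sum is at most $(\sum_jr_j^{2d+1})^{\gamma d/(2d+1)}$. In both cases it is $\lesssim E^\kappa$, and (16) gives the stated inequality. The other claims follow from Markov's inequality and Lemma S1.

**(b)** Here $\mathcal H_c$ is the periodic Sobolev space of order $s$, so [A2] holds.

If $\gamma\le2+1/d$, take $k=\lceil n^{b'}\rceil$ SPs of $F$, where $ad/(d+1)<b'<1/\gamma$. Lemma S1 gives $E=o(n^{-a})$. The lower bound in Theorem 1 gives $\mathcal R(\tilde f_c)\gtrsim k^{1-\gamma}\gg n^{-(1-1/\gamma)}$.

If $\gamma>2+1/d$, then $a_*=(2d+1)(\gamma-1)/(d\gamma^2)<1$. Choose $a'\in(a,a_*)$, and take two tangent balls $B,B'$ of radius $r=n^{-a'/(2d+1)}$ inside the cube. Keep each $x_i$ as a knot with probability $0$ in $B$, $1$ in $B'$, and $1/2$ elsewhere.

The number of knots is binomial with mean $n/2$. Given that number, they form a sample from the distribution $F'$ with density $1-1_B+1_{B'}$. Directly from the definition, $E(F,F')\lesssim r^{2d+1}$ and $E(F',F_k^*)=O_p(1/n)$. Since $E^{1/2}$ is a metric, $E(F,F_k^*)=O_p(n^{-a'})$.

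Let $\phi$ be a fixed smooth bump rescaled to have support in $B$, and put $\psi=(1-\Delta)^s\phi$ on the torus. Then $\int c(x,\xi)\psi(x)\,dx=\phi(\xi)=0$ at every knot, so $\int\tilde f_c\psi=0$. On the other hand, $\int f\psi$ is independent of the locations and is centered normal with variance $\int\phi\psi\asymp r^{d-2s}$. Also $\int\psi^2\asymp r^{d-4s}$. Therefore
$$V(\tilde f_c-f)\ge\frac{(\int f\psi)^2}{\int\psi^2}\gtrsim r^{2s}Z^2=n^{-a'\kappa}Z^2,\qquad Z\sim\mathcal N(0,1).$$
Since $a'\kappa<1-1/\gamma$, both conclusions follow. ∎

### S5 Proof of Theorem 4

Write $J=J_{\hat c}$ and $\lambda=\hat\tau^2/n\asymp m^{-\hat\gamma}$, and let $T_n$ and $M$ now refer to $\hat c$. Since $m^{-1/d}\ge\ell_n$, inequality (13) for $\hat c$ gives $V\lesssim V_n+\lambda J$. Hence (15) holds for $\hat c$. As $\|M\|\lesssim k^{-\hat\gamma}\lesssim\lambda$, we obtain $V(\tilde f_{\hat c}-\hat f_{\hat c})\lesssim\lambda J(\hat f_{\hat c})$.

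It remains to bound $\mathbb E\{V(\hat f_{\hat c}-f)+\lambda J(\hat f_{\hat c})\}$. Split $\hat f_{\hat c}=f_1+f_2$ into the fits to the signal and to the noise.

For the noise,
$$\mathbb E(V_n+\lambda J)(f_2)=\frac{\tau^2}n\operatorname{tr}\{T_n(T_n+\lambda)^{-1}\}.$$
Let $P_0$ project onto the functions vanishing on $m$ points with fill distance $\lesssim m^{-1/d}$. By (14), the trace is at most $m+\lambda^{-1}\operatorname{tr}(P_0T_n)\lesssim m$. The noise thus contributes $O(m/n)$.

For the signal, write $f=\sum_jZ_je_j$, with an orthonormal basis $\{e_j\}$ of $\mathcal H_c$ and independent standard normal $Z_j$. Extend each $e_j$ by one bounded linear operator into $H^s(\mathbb R^d)$, with supports in a fixed ball. Every linear functional $\mathcal L$ on such functions satisfies $\sum_j|\mathcal Le_j|^2\lesssim\|\mathcal L\|^2$.

Let $g$ be the part of the extended series with frequencies $|\omega|\le m^{1/d}$. Taking for $\mathcal L$ the value at $x$ of the high-frequency part gives
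$$\mathbb E\{f(x)-g(x)\}^2\lesssim\int_{|\omega|>m^{1/d}}|\omega|^{-2s}d\omega\asymp m^{1-\gamma}.$$
On functions supported in the fixed ball, evaluation of the Fourier transform at $\omega$ has norm $\lesssim(1+|\omega|)^{-s}$. Hence
$$\mathbb EJ(g)\lesssim\int_{|\omega|\le m^{1/d}}(1+|\omega|)^{(\hat\gamma-\gamma)d}d\omega\asymp\sum_{r=1}^mr^{\hat\gamma-\gamma}.$$
By minimality, $V_n(f_1-f)+\lambda J(f_1)\le V_n(g-f)+\lambda J(g)$. Applying $V\lesssim V_n+\lambda J$ to $f_1-g$ yields
$$\mathbb E\{V(f_1-f)+\lambda J(f_1)\}\lesssim m^{1-\gamma}+m^{-\hat\gamma}\sum_{r=1}^mr^{\hat\gamma-\gamma}.$$
The first term on the right is at most a constant multiple of the second, which completes the proof. ∎
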